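# SHARP RATES FOR RECOVERING QUASICONVEX EQUILIBRIA FROM PROJECTED SUBGRADIENT STEPS

Claude

*Autonomous unpublished manuscript*

**RESUMO**

Estudamos com que precisão $N$ passos do método de subgradiente projetado determinam uma solução de um problema de equilíbrio. A bifunção é quase-monótona, $\nu$-Hölder no primeiro argumento, e Lipschitz e essencialmente quase-convexa no segundo. Em um convexo compacto com interior não vazio, um centro de Chebyshev ponderado das iteradas tem gap $O(N^{-\nu/(2\nu+4)})$ para passos adequados. Em bolas euclidianas de dimensão ao menos três, nenhuma escolha determinística do ponto inicial, dos passos e da saída melhora essa ordem no pior caso.

**PALAVRAS-CHAVE.** Problema de Equilíbrio, Quase-convexidade, Método de Subgradiente Projetado, Taxa Ótima.

**ABSTRACT**

We ask how accurately $N$ steps of the projected subgradient method determine a solution of an equilibrium problem. The bifunction is quasimonotone, $\nu$-Hölder in its first argument, and Lipschitz and essentially quasiconvex in its second. On a compact convex set with nonempty interior, a weighted Chebyshev center of the iterates has gap $O(N^{-\nu/(2\nu+4)})$ for suitable step sizes. On Euclidean balls of dimension at least three, no deterministic choice of starting point, step sizes and output improves this worst-case order. For $\nu=1$ the optimal order is therefore $N^{-1/6}$. It becomes $N^{-1/4}$ when the bifunction is convex in its second argument.

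**KEYWORDS.** Equilibrium Problem, Quasiconvexity, Projected Subgradient Method, Optimal Rate.

## 1. Introduction

Consider a nonempty compact convex set $C\subset\mathbb R^n$ and a bifunction $f:C\times\mathbb R^n\to\mathbb R$ that vanishes on the diagonal of $C\times C$. The associated *equilibrium problem* (Blum and Oettli (1994)) is

$$(EP)\qquad \text{find } x^*\in C \text{ with } f(x^*,y)\ge0\ \text{ for every } y\in C .$$

We measure the error of $x\in C$ by

$$\operatorname{gap}(x)=-\min_{y\in C}f(x,y),$$

which is nonnegative and vanishes exactly at the solutions. Throughout, every $f(x,\cdot)$ is $L$-Lipschitz and essentially quasiconvex (Definition 1).

For such bifunctions Cruz Neto, Santos, Scheimberg and Souza studied the projected subgradient method

$$x^{k+1}=\Pi_C[x^k-\alpha_k\eta^k],\qquad \alpha_k\ge0, \tag{1}$$

where $\eta^k$ is a Gutiérrez subgradient of $f(x^k,\cdot)$ at $x^k$. They proved convergence under four assumptions: solvability, pseudomonotonicity, upper semicontinuity in $x$, and paramonotonicity. The last one says that $\bar x\in C$ is a solution whenever $f(\bar x,x^*)=f(x^*,\bar x)=0$ for some solution $x^*$. Yen and Muu (2019) obtained a related theorem for star-subgradients, again under paramonotonicity. Neither paper gives a rate.

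Other methods require a solution of the dual (Minty) problem, as in Yen and Muu (2021), or strong quasiconvexity, as in Després and Pischke (2026). We know of no published rate for the class considered here.

More is known in two special cases. For minimization of a Lipschitz function, the best iterate has error $O(N^{-1/2})$ whether the function is convex or only quasiconvex; see Nesterov (1984) and Kiwiel (2001). In the convex case, Zhu et al (2026) study the best possible combinations of the iterates. For monotone problems with $f(x,\cdot)$ convex, one averages the iterates; see Bruck (1977) and Anh et al (2016). The usual estimate for the average, followed by Minty's argument, gives gap $O(N^{-1/4})$ when $f$ is Lipschitz. That proof adds inequalities, which quasiconvexity and pseudomonotonicity do not allow.

Our question is the following. *If the step sizes may be chosen freely and the run may be processed in any way, how small a gap can $N$ steps of (1) guarantee?* We assume that $f$ is quasimonotone and $\nu$-Hölder in its first argument. We assume neither paramonotonicity nor a dual solution.

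- If $C$ has nonempty interior, a point computed from the iterates and step sizes has gap $O(N^{-\nu/(2\nu+4)})$. The same point has gap $O(N^{-1/4})$ if $\nu=1$ and every $f(x,\cdot)$ is convex (Theorem 2).
- On the unit ball of $\mathbb R^n$, $n\ge3$, both orders are optimal among all deterministic ways of running (1) and choosing an output (Theorem 4). The worst-case examples satisfy all four assumptions of Cruz Neto et al. Even under those assumptions, the best iterate has no uniform rate.
- For an arbitrary compact convex $C$, gap $\varepsilon$ is reached in $O(\varepsilon^{-4-4/\nu})$ steps, with a constant independent of the shape and dimension of $C$ (Theorem 3).

Thus quasiconvexity, which costs the method nothing in minimization, lowers its exponent from $1/4$ to $1/6$ on Lipschitz equilibrium problems.

Our output is a finite, weighted relative of the asymptotic center that Edelstein (1972) introduced for nonexpansive maps. Turning a ball inside a cutting half-space into a decrease of distance is the device of Nesterov and Kiwiel. The lower bound uses indistinguishable instances, in the manner of Nemirovski and Yudin (1983). The main new ingredients are Lemma 4 and the construction in Proposition 1.

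Section 2 collects the tools. Section 3 presents the algorithm and the upper bounds. Section 4 proves the lower bounds.

## 2. Preliminaries

We write $B(x,r)$ for a closed Euclidean ball and $\Pi_C$ for the projection onto $C$.

**Definition 1** A function $\varphi:\mathbb R^n\to\mathbb R$ is *quasiconvex* if its sublevel sets are convex. It is *essentially quasiconvex* if, in addition, it has no local minimizers other than global ones.

**Definition 2** For $x\in C$, the *Gutiérrez subdifferential* of $f(x,\cdot)$ at $x$ is

$$\partial_2^Gf(x,x)=\{\eta\in\mathbb R^n:\ \langle\eta,z-x\rangle\le f(x,z)\text{ whenever }f(x,z)\le0\}.$$

Requiring the inequality only when $f(x,z)<0$ gives the subdifferential of Plastria (1985). If $0\in\partial_2^Gf(x,x)$, then $x$ solves (EP). Every $\eta\in\partial_2^Gf(x,x)$ satisfies

$$\langle\eta,z-x\rangle>0\ \Longrightarrow\ f(x,z)>0. \tag{2}$$

The next fact is essentially contained in Plastria (1985) and Xu et al (1999).

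**Lemma 1** *Let $x\in C$ and suppose that $U=\{z:f(x,z)<0\}$ is nonempty. Then $x\in\overline U$, and there is a unit vector $q$ with $\langle q,z-x\rangle\le0$ for all $z\in U$. Every such $q$ satisfies $Lq\in\partial_2^Gf(x,x)$.*

**Proof:** The set $U$ is open and convex and does not contain $x$, so $q$ exists. If $f(x,z)<0$, the open ball of radius $-f(x,z)/L$ about $z$ lies in $U$. Hence $\langle q,z-x\rangle\le f(x,z)/L$.

If $f(x,z)=0$, then $z$ is not a global minimizer of $f(x,\cdot)$, and so it is not a local one. Thus $z\in\overline U$ and $\langle q,z-x\rangle\le0$. This applies in particular to $z=x$. ■

When $U$ is empty, $0$ is a subgradient. Therefore $\partial_2^Gf(x,x)$ is never empty.

**Theorem 1** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex. Let $\varphi:K\times K\to\mathbb R$ vanish on the diagonal, be upper semicontinuous in its first argument and be quasiconvex in its second. Then some $v\in K$ satisfies $\varphi(v,z)\ge0$ for all $z\in K$.*

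**Proof:** See Fan (1972). ■

**Definition 3** The *weighted center* of $x^0,\dots,x^N\in C$, with weights $c_0,\dots,c_N\in\mathbb R$, is the unique minimizer over $\mathbb R^n$ of

$$R(y)=\max_{0\le k\le N}\big(\|y-x^k\|^2+c_k\big).$$

**Lemma 2** *The weighted center $p$ belongs to $C$. If the index $j$ attains the maximum in $R(y)$, then $\langle x^j-p,y-p\rangle\le0$.*

**Proof:** Since $R(\Pi_Cp)\le R(p)$, we have $p\in C$. The function $R-\|\cdot\|^2$ is convex, so $R(y)\ge R(p)+\|y-p\|^2$. Consequently

$$\|y-x^j\|^2\ge\|p-x^j\|^2+\|y-p\|^2 .$$

Expanding the left side gives the claim. ■

## 3. The Algorithm and Its Rate Analysis

### 3.1. The Method and Its Output

Fix $D>0$ with $\operatorname{diam}C\le D$, an integer $N\ge1$ and positive numbers $\beta_0,\dots,\beta_{N-1}$. Put

$$T_k=\sum_{i<k}\beta_i,\qquad \sigma=\max_k\beta_k+\frac{D^2}{T_N}.$$

**Step 0:** Take any $x^0\in C$ and let $k=0$.

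**Step 1:** Take $\eta^k\in\partial_2^Gf(x^k,x^k)$. If $\eta^k=0$, return $x^k$.

**Step 2:** Put $g^k=\eta^k/\|\eta^k\|$ and $x^{k+1}=\Pi_C[x^k-\beta_kg^k]$. Increase $k$ by one, and go to Step 1 if $k<N$.

**Step 3:** Return the weighted center $p$ of $x^0,\dots,x^N$, with weights $c_k=D^2T_k/T_N$.

Steps 1 and 2 are the iteration of Cruz Neto et al with normalized subgradients. Step 3 is a convex quadratic program and requires no evaluation of $f$. A return in Step 1 gives an exact solution, so the proofs below assume that it does not occur.

Since $\Pi_C$ is nonexpansive, $\|x^{k+1}-x^k\|\le\beta_k$ and

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\beta_k\langle g^k,x^k-y\rangle+\beta_k^2\qquad\text{for all }y\in C. \tag{3}$$

### 3.2. Rate Analysis

We use the following assumptions.

**B1.** For every $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is $L$-Lipschitz and essentially quasiconvex on $\mathbb R^n$.

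**B2.** $f$ is quasimonotone on $C$: if $x,y\in C$ and $f(x,y)>0$, then $f(y,x)\le0$.

**B3.** There are $M>0$ and $\nu\in(0,1]$ with $|f(x,y)-f(x',y)|\le M\|x-x'\|^\nu$ for all $x,x',y\in C$.

**Remark 1** B1 is our standing hypothesis. B2 is weaker than pseudomonotonicity, which draws the same conclusion from $f(x,y)\ge0$. B3 replaces upper semicontinuity by a quantitative condition.

The next three lemmas describe the problem near a point $p$ with positive gap. They show that some point close to $p$ attracts the iterates in a whole half-space containing $p$. Lemma 2 will then limit the strength of this attraction when $p$ is the weighted center.

In these lemmas B1–B3 hold. We fix $p,w\in C$, $a\in(0,LD]$ and $\delta\in(0,D]$ such that

$$f(z,w)\le-a\qquad\text{for all } z\in C\cap B(p,2\delta). \tag{4}$$

**Lemma 3** *There are $v\in C$ with $\|v-p\|=\delta$, a unit vector $q$ with $Lq\in\partial_2^Gf(v,v)$, and $\lambda\ge a/(L\delta D)$ such that*

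$$\langle q,z-v\rangle\ge\lambda\langle p-v,z-v\rangle\qquad\text{for all }z\in C. \tag{5}$$

**Proof:** Let $K=C\cap B(p,\delta)$. Theorem 1 gives $v\in K$ with $f(v,\cdot)\ge0$ on $K$. The open convex set $U=\{z:f(v,z)<0\}$ contains $w$ and is disjoint from $K$, so a hyperplane separates the two sets.

By Lemma 1, $v\in K\cap\overline U$, so this hyperplane passes through $v$. Thus there is a unit vector $q$ such that $\langle q,\cdot-v\rangle$ is nonpositive on $U$ and nonnegative on $K$. Lemma 1 gives $Lq\in\partial_2^Gf(v,v)$.

The point $v$ minimizes $\langle q,\cdot\rangle$ over $C$ subject to $\|z-p\|^2\le\delta^2$, and $p$ is a Slater point. Hence there is $\lambda\ge0$, with $\lambda(\delta-\|v-p\|)=0$, such that $v$ minimizes $\langle q,z\rangle+\frac\lambda2\|z-p\|^2$ over $C$. The optimality condition is (5). Taking $z=w$ yields

$$-a/L\ge\langle q,w-v\rangle\ge-\lambda\delta D .$$

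So $\lambda\ge a/(L\delta D)>0$, and therefore $\|v-p\|=\delta$. ■

With this $v$, define

$$H=\{x\in C:\langle x-p,v-p\rangle\le\delta^2/2\}=\{x\in C:\langle p-v,x-v\rangle\ge\delta^2/2\}$$

and

$$\theta=\frac{\delta}{2D},\qquad \tau=\frac{\delta^2}{8D^2},\qquad s=\frac{a\tau}{2L}=\frac{a\delta^2}{16LD^2},\qquad y_0=(1-\tau)v+\tau w .$$

Observe that

$$\|y_0-v\|\le\frac{\delta^2}{8D},\qquad s\le\frac{\delta^2}{16D}. \tag{6}$$

The following lemma is the main step. It obtains a quantitative conclusion from B2, although B2 gives information only on signs.

**Lemma 4** *Let $x\in H$ and $u_0=(1-\theta)y_0+\theta x$. Then $f(x,u)\le0$ for every $u\in C$ with $\|u-u_0\|\le(1-\theta)s$. In particular,*

$$\langle\eta,y-x\rangle\le0\qquad\text{for all }\eta\in\partial_2^Gf(x,x),\ y\in C\cap B(y_0,s). \tag{7}$$

**Proof:** Suppose that $f(x,u)>0$ for such a $u$. We bound $f(u,\cdot)$ at the three points $x$, $v$ and $w$.

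First, B2 gives $f(u,x)\le0$.

Second, $u_0-v=(1-\theta)\tau(w-v)+\theta(x-v)$, so

$$\langle p-v,u_0-v\rangle\ge-\tau\delta D+\theta\delta^2/2=\tau\delta D .$$

By (5), $\langle q,u_0-v\rangle\ge a\tau/L=2s$, and hence $\langle q,u-v\rangle>0$. Now (2) gives $f(v,u)>0$, and B2 gives $f(u,v)\le0$.

Third,

$$\|u-p\|\le\|u-u_0\|+\|u_0-v\|+\delta\le s+\tau D+\theta D+\delta<2\delta,$$

so $f(u,w)\le-a$ by (4).

Lemma 1, applied at $u$, therefore provides a unit vector $q'$ with

$$\langle q',x-u\rangle\le0,\qquad\langle q',v-u\rangle\le0,\qquad\langle q',w-u\rangle\le-a/L .$$

Multiply these inequalities by $\theta$, $(1-\theta)(1-\tau)$ and $(1-\theta)\tau$, and add them. We obtain

$$\langle q',u_0-u\rangle\le-2(1-\theta)s,$$

which contradicts $\|u-u_0\|\le(1-\theta)s$.

For (7), take $u=(1-\theta)y+\theta x$ and use (2). ■

Convexity gives a larger attracting ball.

**Lemma 5** *Suppose also that every $f(x,\cdot)$ is convex, $\nu=1$ and $a\ge M\delta$. Then, for every $x\in H$, (7) holds with $B(y_0,s)$ replaced by $B(v,\delta^2/(4D))$.*

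**Proof:** Let $t=\delta/(4D)\le1/4$ and $z=(1-t)x+tw$. Then

$$\langle p-v,z-v\rangle\ge3\delta^2/8-\delta^2/4>0 .$$

By (5), (2) and convexity, $0<f(v,z)\le(1-t)f(v,x)-ta$. Hence $f(v,x)>ta\ge M\delta^2/(4D)$.

For $y\in C\cap B(v,\delta^2/(4D))$, B3 now gives $f(y,x)>0$. So $f(x,y)\le0$ by B2, and the claim follows from (2). ■

**Theorem 2** *Assume B1–B3, and suppose that $C$ contains a ball of radius $r>0$. Then the output $p$ satisfies*

$$\operatorname{gap}(p)\le2M^{\frac{2}{\nu+2}}\left(\frac{32LD^3\sigma}{r}\right)^{\frac{\nu}{\nu+2}}. \tag{8}$$

*If moreover $\nu=1$ and every $f(x,\cdot)$ is convex, then*

$$\operatorname{gap}(p)\le4MD\sqrt{2\sigma/r}. \tag{9}$$

**Proof:** Let $\varepsilon=\operatorname{gap}(p)>0$ and choose $w\in C$ with $f(p,w)=-\varepsilon$. Since $f(p,p)=f(w,w)=0$, we have $\varepsilon\le LD$ and $\varepsilon\le MD^\nu$. Put

$$a=\varepsilon/2,\qquad\delta=\tfrac12(a/M)^{1/\nu}. \tag{10}$$

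Then $a\le LD$, $\delta\le D$, and (4) holds by B3.

To prove (8), let $(\bar y,\bar s)=(y_0,s)$. To prove (9), let $(\bar y,\bar s)=(v,\delta^2/(4D))$; here $a=2M\delta$, so Lemma 5 applies. In both cases $B(\bar y,\bar s)\subset B(v,\delta^2/(4D))$, by (6).

The set $C\cap B(\bar y,\bar s)$ contains $\bar y+(\bar s/D)(C-\bar y)$. It therefore contains a ball $B(y,\rho)$ with $\rho=\bar sr/D$. Applying Lemma 4 or Lemma 5 to the point $y+\rho g^k$, we get

$$x^k\in H,\ k<N\quad\Longrightarrow\quad\langle g^k,x^k-y\rangle\ge\rho . \tag{11}$$

We claim that

$$2\rho\le\sigma. \tag{12}$$

Since $r\le D/2$, we have $2\rho\le\bar s\le\delta/4$. So we may assume that $\sigma\le\delta/4$, and hence that every $\beta_k\le\delta/4$.

Let $j$ be the largest index attaining the maximum in $R(y)$. As $\|y-x^0\|^2+c_0\le D^2=c_N$, we have $j\ge1$. Lemma 2 gives

$$\langle x^{j-1}-p,v-p\rangle\le\langle x^j-p,y-p\rangle+D\|v-y\|+\beta_{j-1}\delta\le\delta^2/2 .$$

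Thus $x^{j-1}\in H$. Write $\beta=\beta_{j-1}$. The choice of $j$, followed by (3) and (11), yields

$$-\frac{\beta D^2}{T_N}\le\|x^j-y\|^2-\|x^{j-1}-y\|^2\le-2\beta\rho+\beta^2 .$$

Dividing by $\beta$ proves (12).

We have shown that $\bar s\le D\sigma/(2r)$. In the general case this reads $a\delta^2\le8LD^3\sigma/r$. By (10),

$$a^{1+2/\nu}\le32M^{2/\nu}LD^3\sigma/r,$$

which is (8). In the convex case it reads $\delta^2\le2D^2\sigma/r$, and $\varepsilon=4M\delta$ gives (9). ■

**Remark 2** The constant steps $\beta_k=D/\sqrt N$ give $\sigma=2D/\sqrt N$. The bounds then have orders $N^{-\nu/(2\nu+4)}$ and $N^{-1/4}$, and the method needs no knowledge of $L$, $M$, $\nu$ or $r$.

Cruz Neto et al require $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. The steps $\beta_k=D/(\sqrt{k+1}\,\ln(k+2))$ meet both conditions. Applying Theorem 2 to the second half of the run then gives $\sigma=O(D\ln N/\sqrt N)$, so only a logarithmic factor is lost.

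### 3.3. A Bound Independent of the Shape of the Set

The ratio $D/r$ can be large, for instance on a simplex of high dimension. We now remove it, at the price of a worse exponent.

Given $0<\varepsilon\le\min\{LD,MD^\nu\}$, define $a$ and $\delta$ by (10), and put

$$d=\frac{a\delta}{48LD},\qquad h=\frac{a\delta d}{12LD^2},\qquad m=\left\lceil\frac{2dLD}{ah}\right\rceil,\qquad N=\left\lceil\frac{2D^2}{h^2}\right\rceil .$$

Run Steps 0–2 with $\beta_k=h$. Say that the run *stalls* at $j\ge m$ if $x^{j-m},\dots,x^j\in B(x^j,d)$. If it stalls at some $j\le N$, return $x^j$. Otherwise return the weighted center with weights $c_k=kh^2$.

**Theorem 3** *Assume B1–B3, with $C$ any nonempty compact convex set. The point just defined has gap at most $\varepsilon$. Moreover $N=O(\varepsilon^{-4-4/\nu})$, with a constant depending only on $L$, $M$, $D$ and $\nu$.*

**Proof:** The size of $N$ follows from $h=a^2\delta^2/(576L^2D^3)$. The definitions also give $h\le d\le\delta/48$, $h<a/L$ and

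$$m\le\frac{3dLD}{ah}=\frac{\delta}{16h}\le\frac{D^2}{h^2},\qquad 2mh^2\le\frac{\delta d^2}{2D}=\theta d^2. \tag{13}$$

Call the output $p$, and suppose that $f(p,w)<-\varepsilon$ for some $w\in C$. Then (4) holds.

Assume first that the run stalls and $p=x^j$. Lemma 1 and (4) give $\langle g^k,x^k-w\rangle\ge a/L$ for $j-m\le k<j$. By (3),

$$2dD\ge\|x^{j-m}-w\|^2-\|x^j-w\|^2\ge m(2ha/L-h^2)>mha/L\ge2dD,$$

a contradiction.

Assume now that the run does not stall. Let $j$ attain the maximum in $R(y_0)$. Comparison with the index $N$ gives $(N-j)h^2\le D^2$, so $j\ge D^2/h^2\ge m$. Hence there is a largest $i<j$ with $\|x^i-x^j\|>d$, and $j-i\le m$.

For $i\le k\le j$ we have $\|x^k-x^j\|\le2d$ and $\|x^k-x^i\|\le3d$. Lemma 2 and (6) give

$$\langle x^k-p,v-p\rangle\le\delta^2/8+2d\delta\le\delta^2/2,$$

so $x^k\in H$.

Put $u=(1-\theta)y_0+\theta x^i\in C$. Its distance from $(1-\theta)y_0+\theta x^k$ is at most $3\theta d=s/2\le(1-\theta)s$. Lemma 4 gives $f(x^k,u)\le0$, and so $\langle g^k,x^k-u\rangle\ge0$ for $i\le k<j$. Summing (3), we find

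$$\begin{aligned}(j-i)h^2&\ge\|x^j-u\|^2-\|x^i-u\|^2\\&=(1-\theta)\big(\|x^j-y_0\|^2-\|x^i-y_0\|^2\big)+\theta\|x^j-x^i\|^2\\&>-(j-i)h^2+\theta d^2 .\end{aligned}$$

The last inequality uses the choices of $j$ and $i$. It contradicts (13). ■

## 4. Optimality of the Rates

In this section $C$ is the closed unit ball of $\mathbb R^n$, with $n\ge3$. Let $\mathcal Q_\nu$ be the class of bifunctions satisfying B1–B3 with $L=M=1$. Let $\mathcal K$ consist of the members of $\mathcal Q_1$ that are convex in the second argument. The pair $(\mathcal F,\gamma)$ stands for either

$$\Big(\mathcal Q_\nu,\ \frac{\nu}{2\nu+4}\Big)\qquad\text{or}\qquad\Big(\mathcal K,\ \frac14\Big).$$

**Definition 4** An *$N$-step strategy* is a deterministic rule that chooses $x^0\in C$ and performs $N$ steps of (1). It selects $\eta^k\in\partial_2^Gf(x^k,x^k)$ and $\alpha_k\ge0$ from knowledge of the entire functions $f(x^0,\cdot),\dots,f(x^k,\cdot)$. It then returns a point of $C$ determined by $f(x^0,\cdot),\dots,f(x^N,\cdot)$. We write $E_N(\mathcal F)$ for the infimum, over all strategies, of the supremum over $f\in\mathcal F$ of the gap of the returned point.

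We construct two problems that no strategy can tell apart.

**Proposition 1** *For every $N\ge1$ and $x^0\in C$ there are $f_+,f_-\in\mathcal F$ and $Z\subset C$ with the following properties.*

i) *Both problems are solvable, and $f_\pm(x,y)\ge0$ implies $f_\pm(y,x)<0$ for distinct $x,y\in C$. If $\mathcal F$ is $\mathcal Q_1$ or $\mathcal K$, both are monotone: $f_\pm(x,y)+f_\pm(y,x)\le0$ on $C\times C$.*

ii) *$f_+(x,\cdot)=f_-(x,\cdot)$ for every $x\in Z$.*

iii) *For either problem, every run of (1) from $x^0$ has $x^0,\dots,x^N\in Z$.*

iv) *Every point of $C$ has gap at least $10^{-4}N^{-\gamma}$ for one of the two problems. Every point of $Z$ has gap at least $10^{-4}$ for both.*

**Proof:** *Two monotone fields.* Write $\mathbb R^n=\mathbb R^2\times\mathbb R^{n-2}$. After a rotation, $x^0=(z^0,0)$. Choose $c\in\mathbb R^2$ with $\|c\|=1/2$ and $\langle c,z^0\rangle\le0$. Write points as $x=(c+\zeta,t)$, so that $\|\zeta^0\|\ge1/2$.

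Let $\kappa=N^{-1/2}$ and

$$(\mu,\delta)=\big(N^{-\gamma},\ \tfrac14N^{-1/(2\nu+4)}\big)\ \text{ for }\mathcal Q_\nu,\qquad(\mu,\delta)=\big(1,\ \tfrac14N^{-1/4}\big)\ \text{ for }\mathcal K .$$

In both cases $16\mu\delta^2=\kappa$.

Let $J$ be the rotation of $\mathbb R^2$ by a right angle, $e$ a unit vector of $\mathbb R^{n-2}$, and $\chi(\zeta)=\max\{1-4\|\zeta\|,0\}$. Define

$$G_\pm(x)=\big(J\zeta+\kappa\zeta,\ t\mp\delta\chi(\zeta)e\big),\qquad\Lambda=\operatorname{diag}(I_2,\mu I_{n-2}),\qquad F_\pm=\Lambda G_\pm .$$

The maps $G_\pm$ are $3$-Lipschitz and have norm at most $3$ on $C$. They vanish at $x_\pm=(c,\pm\delta e)\in C$.

For distinct $x,x'$, put $X=\|\zeta-\zeta'\|$ and $Y=\|t-t'\|$. Then

$$\begin{aligned}\langle F_\pm(x)-F_\pm(x'),x-x'\rangle&\ge\kappa X^2+\mu Y^2-4\mu\delta XY\\&=\tfrac34\kappa X^2+\mu(Y-2\delta X)^2>0 .\end{aligned}\tag{14}$$

*The bifunctions.* We set $f_\pm=\varphi_\pm/22$, with $\varphi_\pm$ defined as follows.

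For $\mathcal K$, let $\varphi_\pm(x,y)=\langle G_\pm(x),y-x\rangle$. This is affine and $3$-Lipschitz in $y$, and $9$-Lipschitz in $x$ on $C\times C$.

For $\mathcal Q_\nu$, let

$$\psi(b,z)=\begin{cases}\dfrac{\langle b,z\rangle}{\|b\|+\|z\|}&\text{if }\langle b,z\rangle<0,\\[2mm] \langle b,z\rangle/5&\text{if }\langle b,z\rangle\ge0,\end{cases}\qquad \varphi_\pm(x,y)=\psi\big(b_\pm(x),\Lambda(y-x)\big).$$

Here $b_\pm=\|G_\pm\|^{\nu-1}G_\pm$, with $b_\pm=0$ where $G_\pm=0$. Note that $\|b_\pm\|\le3$ on $C$.

We check essential quasiconvexity. If $b=0$, then $\psi(b,\cdot)=0$. Let $b\ne0$. The sublevel set of $\psi(b,\cdot)$ at a level $\ell\ge0$ is a half-space. At a level $\ell<0$ it is the convex set

$$\{z:\langle b,z\rangle+|\ell|(\|b\|+\|z\|)\le0\}.$$

Moreover, $\psi(b,\cdot)$ has no local minimizer. It strictly decreases in the direction $-b$ when $\langle b,z\rangle\ge0$, and in the direction $z$ otherwise. Since $\Lambda$ is invertible, $\varphi_\pm(x,\cdot)$ is essentially quasiconvex.

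We check the continuity constants. Where they exist, both partial gradients of $\langle b,z\rangle/(\|b\|+\|z\|)$ have norm at most $5/4$. Hence $\psi$ is $2$-Lipschitz in either argument whenever the other has norm at most $3$. In particular, $\varphi_\pm(x,\cdot)$ is $2$-Lipschitz on $\mathbb R^n$.

For $\|g\|\ge\|g'\|>0$, changing first the length and then the direction gives

$$\big\|\|g\|^{\nu-1}g-\|g'\|^{\nu-1}g'\big\|\le\|g-g'\|^\nu+\|g'\|^\nu\min\Big\{2,\frac{\|g-g'\|}{\|g'\|}\Big\}\le3\|g-g'\|^\nu .$$

The final bound is also clear for $g'=0$. Therefore, for $x,x',y\in C$,

$$|\varphi_\pm(x,y)-\varphi_\pm(x',y)|\le18\|x-x'\|^\nu+2\|x-x'\|\le22\|x-x'\|^\nu .$$

Thus B1 and B3 hold for $f_\pm$ with $L=M=1$, in both classes.

*Proof of i).* The point $x_\pm$ is a solution because $f_\pm(x_\pm,\cdot)=0$. The sign of $f_\pm(x,y)$ is that of $\langle F_\pm(x),y-x\rangle$. So (14) gives the implication in i), and with it B2. Hence $f_\pm\in\mathcal F$.

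For $\mathcal K$, monotonicity is (14). For $\mathcal Q_1$, the denominator in $\psi$ is at most $5$ when $x,y\in C$. Hence $\varphi_\pm(x,y)\le\langle F_\pm(x),y-x\rangle/5$, and (14) applies again.

*Proof of ii) and iii).* Let $Z=\{x\in C:t=0,\ \|\zeta\|\ge1/4\}$. On $Z$ we have

$$G_+=G_-=F_+=F_-=(J\zeta+\kappa\zeta,0)\ne0,$$

which proves ii).

For $x\in Z$, the set $\{y:f_\pm(x,y)\le0\}$ is a half-space with outer normal $F_\pm(x)$. Every subgradient at $x$ is therefore a nonnegative multiple of $F_\pm(x)$. Before projection, a step from $x$ leads to $(c+\zeta',0)$, where for some $\alpha\ge0$

$$\|\zeta'\|^2=\big((1-\alpha\kappa)^2+\alpha^2\big)\|\zeta\|^2\ge\frac{\|\zeta\|^2}{1+\kappa^2}.$$

If this point lies outside $C$, its projection is on the unit circle of the plane $t=0$. That circle is at distance $1/2$ from $(c,0)$. By induction, $t^k=0$ and

$$\|\zeta^k\|^2\ge\tfrac14(1+1/N)^{-k}>\tfrac1{16}\qquad(0\le k\le N).$$

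This proves iii).

*Proof of iv).* Let $x\in C$. If $\|\zeta\|\ge1/8$, then $\|G_\pm(x)\|\ge1/8\ge\delta/2$. Otherwise $\|G_+(x)-G_-(x)\|=2\delta\chi(\zeta)\ge\delta$. In either case we can fix a sign for which $G=G_\pm(x)$ has norm at least $\delta/2$.

Put $\hat G=G/\|G\|$ and

$$y=x_\pm-\tfrac\mu4\Lambda^{-1}\hat G,\qquad z=\Lambda(y-x).$$

Then $\|y\|\le\frac12+\delta+\frac14\le1$, so $y\in C$. By (14), $\langle G,\Lambda(x_\pm-x)\rangle\le0$. Hence

$$\langle\hat G,z\rangle\le-\mu/4,\qquad\|z\|\le\|\zeta\|+\tfrac32\mu\le\|G\|+2\mu .$$

For $\mathcal K$, this gives $-\varphi_\pm(x,y)\ge\|G\|/4\ge N^{-1/4}/32$.

For $\mathcal Q_\nu$, put $A=\|G\|^\nu$. Then $\|G\|\le3A$ and $A\ge(\delta/2)^\nu\ge\mu/8$. It follows that

$$-\varphi_\pm(x,y)\ge\frac{A\mu}{4(4A+2\mu)}\ge\frac{\min\{A,\mu\}}{24}\ge\frac{N^{-\gamma}}{192}.$$

Finally, for $x\in Z$ take instead $y=(c,0)-\hat G/2\in C$. Then $\Lambda(y-x)=y-x$, $\langle\hat G,y-x\rangle\le-1/2$ and $\|G\|\ge1/4$. So $-\varphi_\pm(x,y)\ge1/40$ in both classes. Dividing these estimates by $22$ proves iv). ■

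We can now answer the question of the Introduction.

**Theorem 4** *Let $C$ be the unit ball of $\mathbb R^n$, $n\ge3$. For all $N\ge1$ and $\nu\in(0,1]$,*

$$10^{-4}N^{-\frac{\nu}{2\nu+4}}\le E_N(\mathcal Q_\nu)\le23\,N^{-\frac{\nu}{2\nu+4}},\qquad 10^{-4}N^{-\frac14}\le E_N(\mathcal K)\le23\,N^{-\frac14}.$$

*A single strategy achieves all the upper bounds: the method of Section 3.1 with $D=2$ and $\beta_k=2/\sqrt N$. The lower bounds remain valid for the subclasses of solvable, pseudomonotone and paramonotone problems. For $\mathcal Q_1$ and $\mathcal K$, monotonicity may be required as well.*

**Proof:** The upper bounds follow from Theorem 2 with $L=M=r=1$, $D=2$ and $\sigma=4/\sqrt N$. The resulting constants are at most $2\cdot1024^{1/3}<23$ and $8\sqrt8<23$.

For the lower bounds, fix a strategy and apply Proposition 1 to its starting point. By ii), iii) and induction on $k$, the strategy sees the same functions and produces the same iterates for $f_+$ and $f_-$. It therefore returns the same point. By iv), this point has gap at least $10^{-4}N^{-\gamma}$ for one of the two problems.

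The statements on subclasses follow from i). In particular, $f_\pm(x,y)=f_\pm(y,x)=0$ forces $x=y$, which gives paramonotonicity. ■

**Remark 3** By iii) and iv), every one of $x^0,\dots,x^N$ has gap at least $10^{-4}$ in these examples, whatever the step sizes. So the convergence theorem of Cruz Neto et al cannot be given a uniform rate for the iterates themselves. The output must be allowed to differ from every iterate, as it does in Step 3.

**Remark 4** Theorem 4 concerns the iteration (1). It gives no lower bound for methods that sample $f$ elsewhere, such as extragradient or cutting plane methods. We have not determined the optimal order for $n=2$, and we do not know whether the exponent in Theorem 3 is optimal.

## References

**Anh, P.N., Hai, T.N. and Tuan, P.M.** (2016), On ergodic algorithms for equilibrium problems, *Journal of Global Optimization*, 64, 179-195.

**Blum, E. and Oettli, W.** (1994), From optimization and variational inequalities to equilibrium problems, *The Mathematics Student*, 63, 123-145.

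**Bruck, R.E.** (1977), On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space, *Journal of Mathematical Analysis and Applications*, 61, 159-164.

**Cruz Neto, J.X., Santos, P.S.M., Scheimberg, S. and Souza, S.S.**, A subgradient projected algorithm for nonconvex equilibrium problems.

**Després, L.M. and Pischke, N.** (2026), On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces, arXiv:2606.27563.

**Edelstein, M.** (1972), The construction of an asymptotic center with a fixed-point property, *Bulletin of the American Mathematical Society*, 78, 206-208.

**Fan, K.** (1972), A minimax inequality and applications, in O. Shisha (ed.), *Inequalities III*, Academic Press, 103-113.

**Kiwiel, K.C.** (2001), Convergence and efficiency of subgradient methods for quasiconvex minimization, *Mathematical Programming*, 90, 1-25.

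**Nemirovski, A.S. and Yudin, D.B.** (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley.

**Nesterov, Yu.E.** (1984), Minimization methods for nonsmooth convex and quasiconvex functions, *Matekon*, 29, 519-531.

**Plastria, F.** (1985), Lower subdifferentiable functions and their minimization by cutting planes, *Journal of Optimization Theory and Applications*, 46, 37-53.

**Xu, H., Rubinov, A.M. and Glover, B.M.** (1999), Strict lower subdifferentiability and applications, *Journal of the Australian Mathematical Society, Series B*, 40, 379-391.

**Yen, L.H. and Muu, L.D.** (2019), A subgradient method for equilibrium problems involving quasiconvex bifunctions, arXiv:1911.00181.

**Yen, L.H. and Muu, L.D.** (2021), An extragradient algorithm for quasiconvex equilibrium problems without monotonicity, arXiv:2112.03483.

**Zhu, Z., Zhang, Y. and Xia, Y.** (2026), Minimax strong duality and sharp convex-hull limits for the projected subgradient method, arXiv:2611.36204.
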